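# A SHARP NECESSARY CONDITION FOR CONVEXITY OF A PRODUCT OF POSITIVE DEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Sinnamon gave a condition on relative condition numbers that makes a product of $m$ positive definite quadratic forms convex, and showed that it is necessary when $m=2$. The necessary half of their theorem is extended here to every $m$. The least dimension-free bound $K_m$ on the relative condition numbers in a convex product equals $97+56\sqrt3$ for $m=3$, and is asymptotic to $(4m\log m/(\pi\log\log m))^4$ as $m\to\infty$. It is attained in dimension two. In every dimension, the product of two positive definite quadratic forms divides a nonzero convex form of degree $2m$ if and only if their relative condition number is at most $K_m$. A second necessary condition, with best possible constant, involves the row sums used by Lin and Sinnamon. Their sufficient condition is also weakened to one that tests only the edges of a weighted graph.

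**Key words.** Convex form, quadratic form, positive definite matrix, condition number, Legendre-Fenchel transform.

**AMS subject classifications.** 90C25, 15A63, 52A41, 30C15

## 1. Introduction.

The Legendre-Fenchel conjugate of a function $g:\mathbf R^n\to\mathbf R$ is $g^*(x)=\sup_y\,(x^Ty-g(y))$. For a real symmetric positive definite matrix $A$, written $A\succ0$, the conjugate of $q_A(y)=\frac12y^TAy$ is $q_{A^{-1}}$. Hiriart-Urruty [4] asked for the conjugate of a product of two such forms. Zhao [8] found a formula for any finite product, valid when the product is convex, and so raised the question of which products are convex.

Throughout, $m,n\ge2$, the matrices $A_1,\dots,A_m\succ0$ are $n\times n$, and
$$f=q_{A_1}\cdots q_{A_m}.$$
Let $\kappa(A)$ be the condition number of $A$ and let $\kappa(A,B)=\kappa(A^{-1/2}BA^{-1/2})$. Put
$$\kappa_{i,j}=\kappa(A_i,A_j),\qquad \eta_{i,j}=\left(\frac{\sqrt{\kappa_{i,j}}-1}{\sqrt{\kappa_{i,j}}+1}\right)^2.$$
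Improving on a sufficient condition of Zhao, Lin and Sinnamon proved the following.

**Proposition 1.1.** [5, Theorem 2.3] *If*
$$\sum_{j=1}^m\eta_{i,j}\le\frac12\qquad\text{for } i=1,\dots,m,\tag{1.1}$$
*then $f$ is convex. For $m=2$, condition (1.1) reads $\kappa_{1,2}\le17+12\sqrt2$ and is also necessary.*

They showed by example that (1.1) is not necessary for $m=3$. This leaves open what convexity does imply about the numbers $\kappa_{i,j}$ once there are more than two factors. Our main result, Theorem 2.4, extends the two-factor equivalence to every $m$ and leads to the following answer.

**Theorem 1.2.** *For each $m\ge2$ there is a least constant $K_m$ such that, in every dimension $n$, convexity of $f$ implies*
$$\kappa_{i,j}\le K_m\qquad\text{for all } i,j.$$
*Equality holds for some convex product with $n=2$. Moreover,*
$$K_2=17+12\sqrt2,\qquad K_3=97+56\sqrt3,\qquad K_m\sim\left(\frac4\pi\,\frac{m\log m}{\log\log m}\right)^4\quad(m\to\infty).$$

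**Remark.** The convex form $(s+t)^{2m}+(s-t)^{2m}$ has two quadratic factors with relative condition number $\cot^4(\pi/4m)\sim(4m/\pi)^4$. It is extremal for $m=2$ and $m=3$, but Theorem 1.2 shows that for large $m$ it misses by an unbounded factor. That factor comes from noncommutativity: for commuting matrices, convexity forces $\kappa_{i,j}<48m^4$. This is shown after Theorem 2.5.

**Corollary 1.3.** *Let $A,B\succ0$ be $n\times n$. There is a $C\succ0$ with $q_Aq_Bq_C$ convex if and only if $\kappa(A,B)\le97+56\sqrt3$. In particular, the Kantorovich function $(x^TAx)(x^TA^{-1}x)$ becomes convex on multiplication by some positive definite quadratic form if and only if $\kappa(A)\le7+4\sqrt3$.*

*Proof.* Take $m=3$ in Theorem 2.4 and use the value of $K_3$. For the second claim, note that $\kappa(A,A^{-1})=\kappa(A)^2$. ∎

Two more theorems complete the extension of Proposition 1.1. Theorem 2.5 is a necessary condition in terms of the row sums in (1.1). It bounds $\kappa_{i,j}$ independently of $m$ when the row averages stay away from $1$. Theorem 2.6 is a sufficient condition that contains (1.1) and applies to some families with arbitrarily large $\kappa_{i,j}$.

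Besides [5] and [8], the closest earlier work concerns general convex forms. Reznick [7, Sections 4 and 6] discusses their relation to norms and reviews the description, due to Dmitriev and himself, of convex binary quartics and sextics. Our computation of $K_3$ uses only a one-parameter family of these sextics. He also proves that every positive definite form has a convex multiple [7, Theorem 4.6]; Theorem 2.4 identifies the possible degrees of such a multiple for a product of two quadratics. El Khadir [2] treats other extremal problems for convex forms by reduction to two variables. The factor $\log m$ is analogous to the logarithm in the Markov-Bernstein inequality of Nevai and Totik [6] for the weight $e^{-|x|}$, although that inequality is not used. We know of no earlier quantitative necessary condition on the $\kappa_{i,j}$ for $m\ge3$.

## 2. Main Results.

Write $N=2m$, and let $\mathrm i$ denote the imaginary unit. The number $\kappa(A,B)$ is the ratio of the largest and smallest values of $q_B/q_A$. So it is symmetric in $A$ and $B$, it is unchanged by scaling either form or by an invertible change of variable, and it does not increase on restriction to a subspace. The first lemma collects some standard facts. For part (b), compare [7, Proposition 4.1 and Corollary 4.5].

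**Lemma 2.1.** *Let $A,B\succ0$, $\kappa=\kappa(A,B)$ and $h=\kappa^{-1/4}$.*

*(a) On some plane, with suitable coordinates $(s,t)$, the forms $q_A$ and $q_B$ are positive multiples of $h^2s^2+t^2$ and $s^2+h^2t^2$.*

*(b) If $P$ is a nonzero convex form of degree $N$ divisible by $q_A$, then $P^{1/N}$ is a norm.*

*(c) Let $n=2$, and write $q_A$, $q_B$ as positive multiples of $|t-zs|^2$, $|t-z's|^2$, where $z=a+\mathrm ib$, $z'=a'+\mathrm ib'$ and $b,b'>0$. Then*
$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2=\frac{(a-a')^2+(b-b')^2}{(a-a')^2+(b+b')^2}.$$

*Proof.* (a) Choose a basis in which $A=I$ and $B$ is diagonal, with its largest entry first and its smallest last. Use the vectors $hse_1+te_n$.

(b) Since $P$ is even and convex, $P\ge P(0)=0$. The set $\{P\le1\}$ is convex and centrally symmetric, so its gauge $P^{1/N}$ is a seminorm. Suppose $P(v)=0$ with $v\ne0$. Then $P(x+\tau v)=P(x)$ for all real $\tau$, and hence for all complex $\tau$. Choosing $\tau$ with $q_A(x+\tau v)=0$ gives $P(x)=0$ for every $x$, a contradiction.

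(c) This follows from
$$\kappa^{1/2}+\kappa^{-1/2}=\frac{\operatorname{tr}(A^{-1}B)}{\det(A^{-1}B)^{1/2}}=\frac{(a-a')^2+b^2+b'^2}{bb'}.\qquad∎$$

Call $h\in(0,1]$ *admissible* if
$$Q_h(s,t)=(h^2s^2+t^2)(s^2+h^2t^2)$$
divides a nonzero convex binary form of degree $N$. Let $h_m$ be the infimum of the admissible numbers.

Call a binary form *symmetric* if it is unchanged by sign changes of $s$ and $t$ and by their interchange. The form $Q_h$ is symmetric. By averaging over these eight substitutions, we may always take the convex multiple of $Q_h$ to be symmetric. Conversely, if $P\neq0$ is convex and symmetric of degree $N$, and $P(1,\mathrm ih)=0$ with $0<h<1$, then $P$ is divisible by both of the coprime factors of $Q_h$. Thus $h$ is admissible.

For any positive even integer $M$, a comparison of zeros gives
$$\frac{(s+t)^M+(s-t)^M}{2}=\prod_{k=1}^{M/2}\left(s^2+t^2\cot^2\frac{(2k-1)\pi}{2M}\right).\tag{2.1}$$
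With $M=N$ this shows that $\tan(\pi/4m)$ is admissible. In particular $h_m<1$.

We will use the Poisson formula
$$\frac1\pi\int_{-\infty}^\infty\frac{\tau\log|t-z|}{t^2+\tau^2}\,dt=\log|\mathrm i\tau-\bar z|\qquad(\tau>0,\ \operatorname{Im}z\ge0),\tag{2.2}$$
and the elementary estimate
$$\int_h^\infty\frac{\log(1+t)}{t^2}\,dt=\frac{\log(1+h)}h+\log\Bigl(1+\frac1h\Bigr)\le1+\log\Bigl(1+\frac1h\Bigr).\tag{2.3}$$
Define
$$\psi(h)=h\left(\frac32+\log\Bigl(1+\frac1h\Bigr)\right),\qquad \rho_N=\frac{\pi\log\log N}{2N\log N}.$$
The function $\psi$ is increasing and tends to $0$ at $0$. The next two lemmas show that $h_m\sim\rho_N$.

**Lemma 2.2.** *Every admissible $h$ satisfies*
$$\log\frac1{Nh}\le\frac{2N}\pi\,\psi(h).\tag{2.4}$$
*The number $h_m$ is positive and admissible, and $\liminf_{m\to\infty} h_m/\rho_N\ge1$.*

*Proof.* Let $P$ be a symmetric convex multiple of $Q_h$ of degree $N$, with $P(1,0)=P(0,1)=1$, and put $p(t)=P(1,t)$. Since $p$ is even and convex, $p\ge1$ on $\mathbf R$. The triangle inequality for $P^{1/N}$ gives $p(t)\le(1+|t|)^N$. Hence the polynomial $r(t)=(p(t)-1)/t$ satisfies
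$$|r(t)|\le N(1+|t|)^N\quad(t\in\mathbf R),\qquad |r(\mathrm ih)|=1/h.$$
Applying (2.2) to each linear factor shows that $\log|r(\mathrm ih)|$ is at most the Poisson integral of $\log|r|$. Therefore
$$\log\frac1h\le\log N+\frac{2N}\pi\int_0^\infty\frac{h\log(1+t)}{t^2+h^2}\,dt .$$
The integral over $(0,h)$ is at most $h/2$, and (2.3) bounds the rest. This proves (2.4).

The left side of (2.4) decreases in $h$, the right side increases, and the inequality fails near $0$. So $h_m>0$. At $h=c\rho_N$, with $c>0$ fixed, the two sides are asymptotic to $\log\log N$ and $c\log\log N$. For $c<1$ and large $N$, it follows that no $h\le c\rho_N$ is admissible.

Finally, take admissible numbers $h\to h_m$ and convex forms $Q_hT_h$, normalized so that the coefficient vector of $T_h$ has length one. A subsequence converges to a convex form $Q_{h_m}T$ with $T\ne0$. ∎

To match this bound we add to a fixed sum of powers a form that is almost convex on $\mathbf R^2$ but is large and negative at $(1,\mathrm ih)$.

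**Lemma 2.3.** $\limsup_{m\to\infty} h_m/\rho_N\le1$.

*Proof.* Fix $0<\theta<1$. Let $N$ be large, and put $M=N-4$ and
$$\alpha_k=\theta\cot\frac{(2k-1)\pi}{2M}\quad(1\le k\le M/2),\qquad S=\sum_k\alpha_k,\qquad L(\tau)=\prod_k(1+\alpha_k\tau).$$
By (2.1),
$$|L(\mathrm it)|^2\le(1+\theta|t|)^M\quad(t\in\mathbf R),\qquad \sum_k\alpha_k^2\le N^2,\qquad\prod_k\alpha_k^2=\theta^M.\tag{2.5}$$
The angles are symmetric about $\pi/4$, so $\sum_k1/\alpha_k=S/\theta^2$. Since $\cot x=1/x+O(1)$ on $(0,\pi/2)$,
$$S\sim\frac\theta\pi N\log N.\tag{2.6}$$

*Step 1: the perturbation.* Define
$$R(t)=\frac{L(\mathrm it)-L(-\mathrm it)}{2\mathrm it},\qquad G(t)=\int_0^t(t-u)R(u)^2\,du .$$
Both are real even polynomials, and $\deg G\le M$. On the real line $G\ge0$ and $G''=R^2\ge0$. For real $t$,
$$R(t)=\frac{|L(\mathrm it)|\sin\omega(t)}{t},\qquad\text{where }\ \omega(t)=\sum_k\arctan(\alpha_kt).$$
Since $|\omega(t)|\le S|t|$, we get $R(t)^2\le(1+\theta|t|)^M\min(S^2,t^{-2})$. Integration gives
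$$|G'(t)|\le2S(1+\theta|t|)^M.\tag{2.7}$$

Let $g(s,t)=s^NG(t/s)$, a form of degree $N$ that is even in each variable. At a point with $s\ne0$, put $u=t/s$. The second derivative of $g$ in a unit direction $(\xi,\zeta)$ is
$$s^{N-2}\Bigl[N(N-1)G(u)\xi^2+2(N-1)G'(u)\,\xi(\zeta-u\xi)+G''(u)(\zeta-u\xi)^2\Bigr].$$
The first and last terms are non-negative. Also $|\xi(\zeta-u\xi)|\le1+|u|\le\theta^{-1}(1+\theta|u|)^2$. So (2.7) yields
$$\nabla^2g(s,t)\succeq-\frac{4NS}\theta\,(|s|+\theta|t|)^{N-2}I.\tag{2.8}$$
By continuity this also holds when $s=0$.

*Step 2: the convex form.* Let
$$w(s,t)=(s+t)^N+(s-t)^N+(s+\theta t)^N+(s-\theta t)^N .$$
The quadratic form $(\xi+\zeta)^2+(\xi+\theta\zeta)^2$ has determinant $(1-\theta)^2$ and trace at most $4$. Its least eigenvalue is therefore at least $(1-\theta)^2/4$. Keep the first and third terms of $w$ when $st\ge0$, and the other two when $st\le0$. This gives
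$$\nabla^2w(s,t)\succeq\frac{(1-\theta)^2}4N(N-1)(|s|+\theta|t|)^{N-2}I.$$
By (2.8), $w+\delta g$ is convex for
$$\delta=\frac{\theta(1-\theta)^2(N-1)}{16S}\sim\frac{\pi(1-\theta)^2}{16\log N}.$$
Thus
$$P(s,t)=w(s,t)+w(t,s)+\delta g(s,t)+\delta g(t,s)$$
is convex and symmetric. Since $g(1,0)=g(0,1)=0$, we have $P(1,0)>0$.

*Step 3: the zero.* Put $h=\theta^{-3}\rho_N$. Then $Nh\to0$, and by (2.6),
$$2\theta hS\sim\theta^{-1}\log\log N.\tag{2.9}$$
We show that the real number $P(1,\mathrm ih)$ tends to $-\infty$.

The function $R(\mathrm i\tau)=(L(\tau)-L(-\tau))/(2\tau)$ is a polynomial in $\tau$ with non-negative coefficients, and
$$G(\mathrm i\tau)=-\int_0^\tau(\tau-u)R(\mathrm iu)^2\,du.\tag{2.10}$$
By (2.5) and the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we have $L(\theta h)\ge\exp(\theta hS-N^2h^2)$. For large $N$ every $\alpha_k h$ is at most $1$, so $0\le L(-\theta h)\le1$. Keeping only $\theta h\le u\le h$ in (2.10), we get
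$$-g(1,\mathrm ih)=-G(\mathrm ih)\ge\frac{(1-\theta)^2}{8\theta^2}\bigl(L(\theta h)-1\bigr)^2\ge(\log N)^{1/\theta+o(1)}.$$
The last step uses (2.9). Since $1/\theta>1$, it follows that $\delta g(1,\mathrm ih)\to-\infty$.

The other terms of $P(1,\mathrm ih)$ stay bounded. Indeed,
$$|w(1,\mathrm ih)|+|w(\mathrm ih,1)|\le8(1+h^2)^{N/2}\to8.$$
Also (2.10) gives $|G(\mathrm i\tau)|\le\tau^2R(\mathrm i\tau)^2\le L(\tau)^2$ for $\tau>0$. By (2.5) and (2.9),
$$|g(\mathrm ih,1)|=h^N|G(\mathrm i/h)|\le h^4\prod_k(h+\alpha_k)^2\le h^4e^{2hS/\theta^2}=h^4(\log N)^{O(1)}\to0 .$$

So $P(1,\mathrm ih)<0<P(1,0)$ for large $N$, and $P(1,\mathrm ih')=0$ for some $h'\in(0,h)$. This $h'$ is admissible. Hence $\limsup h_m/\rho_N\le\theta^{-3}$, and we let $\theta\to1$. ∎

We can now prove the main result. For $m=2$ it is the equivalence in Proposition 1.1.

**Theorem 2.4.** *Let $m\ge2$ and $K_m=h_m^{-4}$. For $n\times n$ matrices $A,B\succ0$ the following are equivalent.*

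*(i) $\kappa(A,B)\le K_m$.*

*(ii) $q_Aq_B$ divides a nonzero convex form of degree $2m$.*

*If $n=2$ or $m\le3$, they are also equivalent to the following.*

*(iii) There are $A_3,\dots,A_m\succ0$ such that $q_Aq_Bq_{A_3}\cdots q_{A_m}$ is convex.*

*Proof.* Assume (ii). By Lemma 2.1(b), the convex form is positive away from the origin. Its restriction to the plane of Lemma 2.1(a) then shows that $\kappa(A,B)^{-1/4}$ is admissible. This gives (i).

Assume (i), and put $h=h_m$. By Lemma 2.2 there is a nonzero symmetric convex form
$$P(s,t)=Q_h(s,t)\,T(s^2,t^2),$$
where $T$ is a form of degree $m-2$ with $T(u,v)=T(v,u)$. Scale $B$ so that $h^2q_A\le q_B\le h^{-2}q_A$. Then
$$U=\frac{q_B-h^2q_A}{1-h^4},\qquad V=\frac{q_A-h^2q_B}{1-h^4}$$
are positive semi-definite quadratic forms with $q_A=h^2U+V$ and $q_B=U+h^2V$. In particular $U+V$ is positive definite.

The functions $\sqrt U$ and $\sqrt V$ are seminorms. Since $P$ is convex and even in each variable, it is non-decreasing in each variable on $[0,\infty)^2$. Therefore
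$$P(\sqrt U,\sqrt V)=q_Aq_B\,T(U,V)\tag{2.11}$$
is convex. It is a form of degree $2m$ that is positive away from the origin. This proves (ii).

Clearly (iii) implies (ii). It remains to factor $T(U,V)$ in the stated cases. If $n=2$, it is a positive definite binary form, and hence a product of positive definite quadratics. If $m=2$, it is a positive constant. If $m=3$, symmetry makes it a positive multiple of $U+V$. ∎

*Proof of Theorem 1.2.* By Theorem 2.4, convexity of $f$ implies $\kappa_{i,j}\le h_m^{-4}$, and equality occurs for a convex product with $n=2$. So $h_m^{-4}$ is the least constant. Lemmas 2.2 and 2.3 give
$$h_m\sim\rho_{2m}\sim\frac{\pi\log\log m}{4m\log m},$$
which is the asymptotic formula.

Let $m\in\{2,3\}$ and let $h$ be admissible. A nonzero symmetric convex multiple of $Q_h$ of degree $2m$ must be a positive multiple of
$$(s^4+\gamma s^2t^2+t^4)(s^2+t^2)^{m-2},\qquad\gamma=h^2+h^{-2}.$$
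At $(s,t)=(1+\tau,1-\tau)$, the coefficient of $\tau^2$ in this form is $12-2\gamma$ for $m=2$ and $28-2\gamma$ for $m=3$. Convexity therefore gives $h^{-2}\le3+2\sqrt2=\cot^2(\pi/8)$ and $h^{-2}\le7+4\sqrt3=\cot^2(\pi/12)$, respectively. Since $\tan(\pi/4m)$ is admissible, both bounds are attained. Squaring gives $K_2$ and $K_3$. ∎

**Remark.** By Theorem 2.4 the admissible numbers form the interval $[h_m,1]$. Convex binary forms have sum-of-squares Hessians [1], so any particular $K_m$ can be computed by bisection and semidefinite programming.

Using the form (2.1) in the construction (2.11) gives, in every dimension, a convex product of $m$ positive definite quadratics with a pair satisfying $\kappa_{i,j}=\cot^4(\pi/4m)$. So if a dimension $n\ge3$ is fixed and $m\ge4$, the best bound for products in that dimension lies between $\cot^4(\pi/4m)$ and $K_m$. We do not determine it.

The next condition takes account of the remaining factors, through the row sums in (1.1). Put
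$$\mu_i=m-\sum_{k=1}^m\eta_{i,k}=\sum_{k=1}^m(1-\eta_{i,k}).$$

**Theorem 2.5.** *If $f$ is convex, then for all $i\ne j$,*
$$\frac{\min(\mu_i,\mu_j)}m\le\frac8\pi\,\psi\bigl(\kappa_{i,j}^{-1/4}\bigr).$$
*No constant smaller than $8/\pi$ works for all $m$.*

In particular, if every row sum in (1.1) is at most $(1-\varepsilon)m$, then convexity bounds every $\kappa_{i,j}$ in terms of $\varepsilon$ alone.

*Proof.* Let $h=\kappa_{i,j}^{-1/4}$, and restrict to the plane of Lemma 2.1(a) for $A_i,A_j$. This preserves $\kappa_{i,j}$ and does not decrease $\mu_i$ or $\mu_j$. Let $F=f^{1/N}$, which is a norm. By scaling $f$, and if necessary interchanging $i$ with $j$ and $s$ with $t$, we may assume that $F(0,1)\le F(1,0)=1$. Write
$$p(t)=f(1,t)=\prod_{k=1}^m\frac{|t-z_k|^2}{|z_k|^2},\qquad z_k=a_k+\mathrm ib_k,\quad b_k>0,\quad z_i=\mathrm ih.$$
By (2.2),
$$\sum_k\log\frac{a_k^2+(b_k+\tau)^2}{|z_k|^2}=\frac1\pi\int_{-\infty}^\infty\frac{\tau\log p(t)}{t^2+\tau^2}\,dt.$$
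Differentiate at $\tau=h$ and use Lemma 2.1(c) to get
$$\mu_i=\sum_k\frac{4hb_k}{a_k^2+(b_k+h)^2}\le\sum_k\frac{4h(b_k+h)}{a_k^2+(b_k+h)^2}=\frac{2h}\pi\int_0^\infty\frac{t^2-h^2}{(t^2+h^2)^2}\log\bigl(p(t)p(-t)\bigr)\,dt.$$

For $t>h$ the kernel lies in $[0,t^{-2}]$, and $p(\pm t)\le(1+t)^N$. By (2.3), this part of the integral is at most $2N(1+\log(1+1/h))$.

For $0<t<h$ the kernel lies in $[-h^{-2},0]$. The inequalities $F(1,t)+F(1,-t)\ge2$ and $|F(1,t)-F(1,-t)|\le2t$ give $p(t)p(-t)\ge(1-t^2)^N$. Since $-\log(1-h^2u^2)\le-h^2\log(1-u^2)$ for $0\le u<1$, this part is at most
$$-\frac N{h^2}\int_0^h\log(1-t^2)\,dt\le-Nh\int_0^1\log(1-u^2)\,du=Nh(2-2\log2)\le N.$$
Adding the two parts gives $\mu_i\le(4N/\pi)\psi(h)$, as required.

For sharpness, take the form (2.1) with $M=N$, and the pair $i=1$, $j=m$. Here $a_k=0$, $b_k=\tan((2k-1)\pi/4m)$ and $h=b_1$. Uniformly for $k\le m/\log m$ we have $b_k/h\sim2k-1$. Hence
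$$\mu_1=\mu_m\ge(1+o(1))\sum_{k\le m/\log m}\frac{2k-1}{k^2}\sim2\log m\sim\frac{8m}\pi\psi(h).\qquad∎$$

**Remark.** Suppose that $f$ is convex and the $A_k$ commute. The plane in this proof can then be spanned by two common eigenvectors, so every $a_k$ is zero. Thus $1+t^2/h^2\le p(t)\le(1+t)^N$ for $t>0$. Taking $t=1/N$ gives $\kappa_{i,j}\le(e-1)^2N^4<48m^4$.

We finish with the sufficient half of Proposition 1.1. Let $\gamma_{i,j}=\gamma_{j,i}\ge0$ be the edge weights of a connected graph on $\{1,\dots,m\}$. Its algebraic connectivity [3] is the largest $\lambda>0$ such that
$$\sum_{i<j}\gamma_{i,j}(a_i-a_j)^2\ge\lambda\sum_i(a_i-\bar a)^2$$
for all real $a_1,\dots,a_m$, where $\bar a$ denotes their mean.

**Theorem 2.6.** *Suppose that, for some such graph,*
$$\sum_{j\ne i}\gamma_{i,j}\frac{\eta_{i,j}}{1-\eta_{i,j}}\le\frac\lambda2\qquad\text{for } i=1,\dots,m.\tag{2.12}$$
*Then $f$ is convex. Condition (1.1) implies (2.12) for the complete graph with unit weights.*

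*Proof.* Let $x,y$ be linearly independent, and write $q_{A_k}(sx+ty)$ as a positive multiple of $|t-z_ks|^2$, with $z_k=a_k+\mathrm ib_k$ and $b_k>0$. Then $f(y+sx)/f(y)=\prod_k(1-2a_ks+|z_k|^2s^2)$. The coefficient of $s^2$ is
$$\sum_k(b_k^2-a_k^2)+2\Bigl(\sum_ka_k\Bigr)^2\ge\sum_kb_k^2-\sum_k(a_k-\bar a)^2.\tag{2.13}$$
Put $\sigma_{i,j}=\eta_{i,j}/(1-\eta_{i,j})$. Lemma 2.1(c), applied on this plane, gives
$$(a_i-a_j)^2\le4\sigma_{i,j}b_ib_j\le2\sigma_{i,j}(b_i^2+b_j^2).$$
(The outer inequality also follows from [5, Lemma 2.2].) Hence
$$\lambda\sum_i(a_i-\bar a)^2\le2\sum_ib_i^2\sum_{j\ne i}\gamma_{i,j}\sigma_{i,j}\le\lambda\sum_ib_i^2 .$$
So $x^T\nabla^2f(y)x\ge0$, and by continuity this holds for all $x$ and $y$.

For the complete graph, $\lambda=m$. Under (1.1) each $\eta_{i,j}$ is at most $1/2$, so $\sum_j\sigma_{i,j}\le2\sum_j\eta_{i,j}\le1\le m/2$. ∎

**Example.** Let $m=2^D$, and index the factors by the vertices $\epsilon\in\{\pm1\}^D$ of the cube graph with unit weights, for which $\lambda=2$. For $c>0$ take
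$$q_\epsilon(s,t)=\bigl(t-c(\epsilon_1+\dots+\epsilon_D)s\bigr)^2+s^2.$$
Adjacent vertices have $\sigma=c^2$, so (2.12) reads $Dc^2\le1$. At $y=(0,1)$ and $x=(1,0)$, the left side of (2.13) equals $m(1-Dc^2)$. Thus (2.12) is necessary as well as sufficient for this family, for every $D$. When $Dc^2=1$, opposite vertices have relative condition number greater than $16D^2$, whereas (1.1) never allows a value above $17+12\sqrt2$.
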